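# The leading bias term of multivariate Bernstein-type estimators and of empirical optimal transport for smooth densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein polynomial of the order statistics is the average result of matching the data optimally with an artificial uniform sample. In this form it is defined in every dimension. We find the leading term of its bias, as a weak limit, for all $d\ge2$. We assume that the reference density is smooth and positive on a smooth bounded convex domain, and that the Brenier map is smooth with positive definite derivative, in both cases up to the boundary. With less smoothness we obtain the leading terms of the bias of the squared empirical Wasserstein distance between two distributions and of the mean squared error of the empirical Brenier map. The formulas contain the matching constants of the unit cube, which are explicit only for $d=2$.

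## 1. Introduction

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of a sample from a distribution on the line with quantile function $Q$. For a function $\Phi$, the Bernstein-type polynomial

$$\mathcal B_n(\Phi,t)=\sum_{i=1}^n\Phi(X_{(i)})\binom{n-1}{i-1}t^{i-1}(1-t)^{n-i}\tag{1}$$

estimates $\Psi=\Phi\circ Q$. For $\Phi(x)=x$ it is the Bernstein quantile estimator, see [2]. Lee, Shevlyakov and Vilchevsky [1, Theorem 4] proved that, if $\Psi$ has a bounded fourth derivative, then

$$E\,\mathcal B_n(\Phi,t)=\Psi(t)+\frac1n\bigl(t(1-t)\Psi'(t)\bigr)'+o\Bigl(\frac1n\Bigr).\tag{2}$$

Now let $X_1,\dots,X_n$ be a sample from a compactly supported distribution $\nu$ on $\mathbb R^d$ with density $g$. Fix a reference distribution $\mu$ with density $f$ on a bounded domain $\Omega$. The *quantile function* of $\nu$ is the Brenier map $Q=\nabla\varphi$, the gradient of a convex function that carries $\mu$ to $\nu$ [3, 4]. It attains the minimum in

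$$W_2^2(\mu,\nu)=\min_\gamma\int|u-x|^2\,d\gamma(u,x),$$

where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. The *sample quantile function* $\widehat Q_n$ is the Brenier map from $\mu$ to the empirical measure $\nu_n$.

To extend (1), draw an independent sample $U_1,\dots,U_n$ from $\mu$, with empirical measure $\mu_n$. Let $\sigma$ be the almost surely unique permutation minimizing $\sum|U_i-X_{\sigma(i)}|^2$, and put

$$\mathcal B_n(\Phi,t)=E\{\Phi(X_{\sigma(1)})\mid U_1=t,\ X_1,\dots,X_n\}.\tag{3}$$

This estimator has the following properties.

(B1) If $\mu$ is uniform on $(0,1)$, then (3) equals (1). Indeed, the optimal matching preserves order, and the number of points $U_2,\dots,U_n$ below $t$ is binomial.

(B2) $\int\mathcal B_n(\Phi,t)\,d\mu(t)=n^{-1}\sum\Phi(X_i)$, because $\sigma(1)$ is uniformly distributed given the data.

(B3) $\mathcal B_n(\mathrm{id},\cdot)$ and its expectation are gradients of convex Lipschitz functions. Indeed, $X_{\sigma(1)}$ is the gradient of the convex function $t\mapsto\max_\sigma\{t\cdot X_{\sigma(1)}+\sum_{i\ge2}U_i\cdot X_{\sigma(i)}\}$, and we average these functions.

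The expectation of (3) describes the expected minibatch transport plan [5], which is used in flow matching. Its convergence is studied in [6], and Jeon [7] found its exact error asymptotics for finitely supported $\nu$. For densities the natural scale is

$$\varepsilon_n=\frac{\log n}{n}\quad(d=2),\qquad\varepsilon_n=n^{-2/d}\quad(d\ge3).$$

Bounds of this order for empirical costs and maps, in some cases up to logarithms, are given in [8, 9].

Exact constants are known in several cases with $\mu=\nu$. For the uniform distribution on $[0,1]^d$, the limits

$$\kappa_d=\lim\varepsilon_n^{-1}EW_2^2(\mu_n,\nu_n),\qquad\kappa_d^\circ=\lim\varepsilon_n^{-1}EW_2^2(\mu,\nu_n)\tag{4}$$

exist in $(0,\infty)$. Ambrosio, Stra and Trevisan [10] proved that $\kappa_2=1/(2\pi)$ and $\kappa_2^\circ=1/(4\pi)$. The case $d\ge3$ is due to Goldman and Trevisan [11]. Nonuniform planar densities are treated in [12]. In higher dimensions, Huesmann, Goldman and Trevisan [13] found the limit for one sample and its own nonuniform distribution. For two samples from a nonuniform density, Barthe and Bordenave [14] gave upper and lower bounds for $d\ge5$, with possibly different constants.

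We treat two possibly different densities in every dimension $d\ge2$, under one of the following conditions.

(A) The domain $\Omega$ is bounded and convex, $f\in C^1(\overline\Omega)$ is positive on $\overline\Omega$, $\varphi\in C^2(\overline\Omega)$, and $H=\nabla^2\varphi$ is positive definite on $\overline\Omega$.

(A$_\infty$) In addition, $\partial\Omega$ is of class $C^\infty$ and $f,\varphi\in C^\infty(\overline\Omega)$.

Both hold when $f$ and $g$ are smooth and positive on the closures of smooth, bounded, uniformly convex domains [15, 16]. Put

$$\rho=(\det H)^{1/d}f^{-2/d}=(f\cdot g\circ Q)^{-1/d}.$$

Under (A) we prove that

$$EW_2^2(\mu_n,\nu_n)=W_2^2(\mu,\nu)+\kappa_d\,\varepsilon_n\int\rho\,d\mu+o(\varepsilon_n).\tag{5}$$

Under (A$_\infty$) we obtain the multivariate form of (2). For $f\equiv1$ it reads, in the sense of distributions on $\Omega$,

$$E\,\mathcal B_n(\Phi,\cdot)=\Psi+\frac{\kappa_d\,\varepsilon_n}{2d}\operatorname{div}\bigl((\det H)^{1/d}H^{-1}\nabla\Psi\bigr)+o(\varepsilon_n).\tag{6}$$

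We also prove the corresponding results for $\widehat Q_n$. To our knowledge these formulas are new, apart from the cases with $\mu=\nu$ listed above.

The upper bound in (5) follows the method of [11, 12], which joins local matchings using a negative Sobolev norm. For the lower bound we compare a piece of the global matching with an optimal local one, as is done by other means in [13]. The obstacle is a possible net flow of mass through the piece. We exclude it by deforming one of the samples without changing its law.

## 2. The optimal matching of two samples

Assume (A). The points $V_i=Q^{-1}(X_i)$ form a sample from $\mu$. Write $\alpha=\mu_n$, $\beta=n^{-1}\sum\delta_{V_i}$ and $\pi=n^{-1}\sum\delta_{(U_i,V_{\sigma(i)})}$. Introduce the cost

$$c(u,v)=2\{\varphi(u)-\varphi(v)-Q(v)\cdot(u-v)\}.$$

It lies between two positive multiples of $|u-v|^2$, and

$$\nabla_uc=2(Q(u)-Q(v)),\qquad\nabla_vc=2H(v)(v-u).\tag{7}$$

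We have $|u-Q(v)|^2=c(u,v)+a_1(u)+a_2(v)$, where $a_1(u)=|u|^2-2\varphi(u)$ and $a_2(v)=|v-Q(v)|^2-a_1(v)$. Hence $\pi$ minimizes the cost $c$ among the couplings of $\alpha$ and $\beta$. With $T_n=\int c\,d\pi$,

$$W_2^2(\mu_n,\nu_n)-W_2^2(\mu,\nu)=\int a_1\,d(\alpha-\mu)+\int a_2\,d(\beta-\mu)+T_n.\tag{8}$$

For a continuous matrix field $M$ on $\overline\Omega$, put

$$S_n(M)=\varepsilon_n^{-1}\int\langle M(u)(v-u),v-u\rangle\,d\pi(u,v).$$

**Theorem 1.** *Let $d\ge2$ and let* (A) *hold. Then $T_n/\varepsilon_n\to\kappa_d\int\rho\,d\mu$ in $L^2$, and so* (5) *holds. Moreover, for every continuous matrix field $M$ on $\overline\Omega$,*

$$S_n(M)\to\frac{\kappa_d}{d}\int\rho\,\operatorname{tr}(MH^{-1})\,d\mu\qquad\text{in }L^1.\tag{9}$$

*Proof.* Put $\ell=\sqrt{\varepsilon_n}$ and take $n$ large. Since $d\ge2$, we have $n^{-1/2}=o(\ell)$ and $n\ell^d\ge1$. Constants $C$ do not depend on $n$. We use $W_2^2$ also for finite measures of equal mass. It is subadditive with respect to sums of measures. For symmetric positive definite $M$, put

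$$L(M)=\kappa_d\int_\Omega(\det M)^{1/d}f^{1-2/d}\,du,\qquad\text{so that }L(H)=\kappa_d\int\rho\,d\mu.$$

*Step 1. Completing a partial coupling.* Let $G\subset\overline\Omega$ be a convex body. The constants in this step may depend on $G$. Define

$$\|p\|_{-1}=\sup\Bigl\{\int_G\zeta p:\ \int_G\zeta=0,\ \int_G|\nabla\zeta|^2\le1\Bigr\}.$$

If $p_0\ge a>0$ and $p_1\ge0$ are bounded densities of equal mass on $G$, then (see [17])

$$W_2^2(p_0,p_1)\le4a^{-1}\|p_0-p_1\|_{-1}^2.\tag{10}$$

Let $K$ be the Markov kernel that sends $x\in G$ to $(1-\ell)x+\ell Z$, where $Z$ is uniform on $G$. It moves points by at most $C\ell$, and $K\delta_x$ has density at most $C\ell^{-d}$. Then $[\lambda]=\|K\lambda\|_{-1}$ is a Hilbert seminorm on the signed measures on $G$.

For $\zeta$ of mean zero, $|\zeta(z)|\le C\int_G|\nabla\zeta(y)|\,|z-y|^{1-d}dy$ almost everywhere [18, Lemma 7.16]. Integrating against $K\delta_x$ and using the Cauchy–Schwarz inequality, we get

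$$[\delta_x]^2\le C\int_G(\ell+|x-y|)^{2-2d}\,dy\le Cn\varepsilon_n.$$

By independence, for every bounded function $w$ vanishing outside $G$,

$$E\,[w(\alpha-\beta)]^2\le C\varepsilon_n\int w^2\,d\mu.\tag{11}$$

Next let $Y_1,\dots,Y_N$, $N\le n$, be independent with a fixed bounded density $p$ on $G$. Put $\lambda=n^{-1}\sum\delta_{Y_i}$ and $m=N/n$. As above, $E[\lambda-mp]^2\le Cm\varepsilon_n$. The variables $(1-s)Y_1+sZ$, $s\le1/2$, have uniformly bounded densities, so

$$\Bigl|\int\zeta\,(Kp-p)\Bigr|\le C\int_0^\ell E|\nabla\zeta((1-s)Y_1+sZ)|\,ds\le C\ell\,\|\nabla\zeta\|_2.$$

Thus $E\|K\lambda-mp\|_{-1}^2\le Cm\varepsilon_n$. Together with (10) this gives

$$E[\lambda]^2\le C(m^2+m\varepsilon_n),\qquad\text{and}\quad EW_2^2(\lambda,mp)\le C\varepsilon_n\ \text{ if }\inf_Gp>0.\tag{12}$$

Now let $\tilde\alpha,\tilde\beta$ be measures on $G$ of the same mass $m\ge\mu(G)/2$, and let $\mu_G=\mu|_G/\mu(G)$. Let $\gamma$ be a measure on $G\times G$ with marginals $\gamma_1\le\tilde\alpha$ and $\gamma_2\le\tilde\beta$. Put $\alpha'=\tilde\alpha-\gamma_1$ and $\beta'=\tilde\beta-\gamma_2$. Consider any cost $0\le k(u,v)\le C|u-v|^2$ and any $\delta\in(0,1)$. We claim that the least $k$-cost of a coupling of $\tilde\alpha$ and $\tilde\beta$ is at most

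$$\int k\,d\gamma+C\Bigl\{\delta W_2^2(\tilde\alpha,m\mu_G)+\delta W_2^2(\tilde\beta,m\mu_G)+\varepsilon_n\alpha'(G)+\delta^{-1}[\alpha'-\beta']^2\Bigr\}.\tag{13}$$

To see this, use $(1-\delta)\gamma$ and transport the remaining mass along the chain

$$\delta\tilde\alpha+(1-\delta)\alpha'\ \to\ \delta m\mu_G+(1-\delta)K\alpha'\ \to\ \delta m\mu_G+(1-\delta)K\beta'\ \to\ \delta\tilde\beta+(1-\delta)\beta'.$$

The outer links are bounded by subadditivity and the middle link by (10). The triangle inequality for $W_2$ gives (13).

*Step 2. Concentration and the longest edge.* By (12) with $G=\overline\Omega$, we have $ET_n\le C\varepsilon_n$. As a function of the $2n$ points, $T_n$ is a minimum of finitely many $C^1$ functions. By (7), its squared gradient is almost everywhere at most $Cn^{-1}\int|u-v|^2d\pi\le CT_n/n$. The measure $\mu$ satisfies a Poincaré inequality, and its powers satisfy it with the same constant. Therefore

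$$ET_n\le C\varepsilon_n,\qquad\operatorname{Var}T_n\le C\varepsilon_n/n=o(\varepsilon_n^2).\tag{14}$$

We also have

$$r_n:=\max_{(u,v)\in\operatorname{supp}\pi}|u-v|\to0\quad\text{in probability}.\tag{15}$$

Indeed, every subsequence contains a further one along which $T_n\to0$ and $\alpha\to\mu$ weakly, almost surely. Then each point $(w,w)$ with $w\in\overline\Omega$ is a limit of points of $\operatorname{supp}\pi$. By optimality, $(u-u')\cdot(Q(v)-Q(v'))\ge0$ for any two points of $\operatorname{supp}\pi$. So every limit point $(u,v)$ of the supports satisfies $(u-w)\cdot(Q(v)-Q(w))\ge0$ for all $w\in\overline\Omega$. For $w=(u+v)/2$ this reads $(v-w)\cdot(Q(v)-Q(w))\le0$. Strict monotonicity of $Q$ forces $u=v$.

*Step 3. There is no net flow.* For a continuous vector field $\eta$ on $\overline\Omega$, put

$$J_n(\eta)=\ell^{-1}\int\eta(v)\cdot(v-u)\,d\pi.$$

We claim that

$$E|J_n(\eta)|\to0.\tag{16}$$

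By the Cauchy–Schwarz inequality and (14), $E|J_n(\eta)|\le C\|\eta\|_2$. It is therefore enough to treat a family of fields whose span is dense in $L^2(\Omega;\mathbb R^d)$. We take

- the fields $\nabla\zeta$ with $\zeta\in C^\infty(\overline\Omega)$;
- the fields $Hw/f$ with $w\in C_c^\infty(\Omega;\mathbb R^d)$ and $\operatorname{div}w=0$.

Suppose that $F\in L^2$ is orthogonal to both families. Orthogonality to the second gives $HF/f=\nabla q$ for some $q\in W^{1,2}(\Omega)$, by the Helmholtz decomposition [19, Ch. I, §1]. Orthogonality to the first then gives $\int\langle HF,F\rangle/f=\int F\cdot\nabla q=0$. So $F=0$, and the span is dense.

For $\eta=\nabla\zeta$, Taylor's formula gives $\ell J_n(\eta)=\int\zeta\,d(\beta-\alpha)+O(T_n)$. Hence $E|J_n(\eta)|\le C(n^{-1/2}+\ell^2)/\ell\to0$.

For $\eta=Hw/f$, let $\theta_t$ be the flow of the compactly supported $C^1$ field $w/f$. It preserves $\mu$, because $\operatorname{div}w=0$. Fix $s\in\mathbb R$, and let $T_n(s)$ be the optimal cost after each $V_i$ is replaced by $\theta_{s\ell}V_i$. Then $T_n(s)$ has the same law as $T_n$. By (14),

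$$E|T_n(s)-T_n|=o(\varepsilon_n).$$

On the other hand, (7) and the uniform continuity of $\eta$ give

$$c(u,\theta_{s\ell}v)-c(u,v)=2\int_0^{s\ell}\eta(\theta_tv)\cdot(\theta_tv-u)\,dt\le2s\ell\,\eta(v)\cdot(v-u)+Cs^2\ell^2+o(\ell)|v-u|.$$

Using the old matching for the displaced points, we obtain

$$T_n(s)-T_n\le2s\varepsilon_nJ_n(\eta)+Cs^2\varepsilon_n+o(\ell)\sqrt{T_n}.$$

Apply this with $s$ and with $-s$. It follows that $\limsup E|J_n(\eta)|\le C|s|$ for every $s\ne0$, which proves (16).

*Step 4. Cells.* A *cell* for a constant positive definite matrix $A$ is a set $D=x+rA^{-1/2}[0,1]^d\subset\Omega$. Let $N^-$ and $N^+$ be the smaller and the larger of the counts $n\alpha(D)$ and $n\beta(D)$.

Form $\alpha^-,\beta^-$ by keeping, in each sample, the first $N^-$ points that fall in $D$. Form $\alpha^+,\beta^+$ by keeping all points in $D$ and extending the shorter list to length $N^+$ with independent points of law $\mu_D$. Every point has mass $1/n$. Given the counts, each pair $\alpha^\pm,\beta^\pm$ consists of two independent samples from $\mu_D$.

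The removed or added points are also independent with law $\mu_D$, and their number is $O_P(\sqrt n)$. By (12),

$$[\alpha^\pm-\alpha|_D]+[\beta^\pm-\beta|_D]=o_P(\ell),\tag{17}$$

both for $G=D$ and for $G=\overline\Omega$. These differences have total mass $o_P(1)$.

Let $T_D^\pm$ be the least cost of coupling $\alpha^\pm$ and $\beta^\pm$ for the cost $\langle A(v-u),v-u\rangle$. Suppose that $\operatorname{diam}D\le\tau$, with $\tau$ small. Pulled back affinely to the unit cube, $\mu_D$ has a density within $C\tau$ of $1$ in the $C^1$ norm. The map formed by its successive conditional distribution functions carries it to the uniform law. The derivative of this map is within $C\tau$ of the identity, so it changes distances by factors between $1-C\tau$ and $1+C\tau$.

Hence $T_D^\pm$ equals $(1+O(\tau))\,r^2N^\pm/n$ times the squared distance $W_2^2$ between the empirical measures of two uniform samples of size $N^\pm$. By (4), and by (14) applied to the cube, this squared distance is $(\kappa_d+o_P(1))\varepsilon_{N^\pm}$. Also $N^\pm/n\to\mu(D)$ and $\varepsilon_{N^\pm}/\varepsilon_n\to\mu(D)^{-2/d}$ in probability, while $r^2=|D|^{2/d}(\det A)^{1/d}$. Therefore

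$$|T_D^\pm/\varepsilon_n-L_D|\le C\tau L_D+o_P(1),\qquad L_D=\kappa_d(\det A)^{1/d}\int_Df^{1-2/d}\,du,\tag{18}$$

where $C$ depends only on $f$ and $d$.

Let $M$ be continuous, symmetric and positive definite on $\overline\Omega$. For every small $\tau$ there are finitely many disjoint cells $D_j$, with matrices $A_j$, such that

$$\operatorname{diam}D_j\le\tau,\qquad(1-\tau)A_j\le M\le(1+\tau)A_j\ \text{ on }D_j,\qquad\mu(R)\le\tau,\tag{19}$$

where $R=\overline\Omega\setminus\bigcup D_j$. To construct them, fill most of $\Omega$ with small cubes, freeze $M$ on each cube, and fill most of that cube with cells for the frozen matrix.

*Step 5. The upper bound.* Take the cells (19) for $M=H$. Let $\gamma$ be the sum of the couplings that attain the costs $T^-_{D_j}$. On $D_j\times D_j$ we have $c(u,v)\le(1+\tau)\langle A_j(v-u),v-u\rangle$. So (18) gives

$$\varepsilon_n^{-1}\int c\,d\gamma\le(1+C\tau)L(H)+o_P(1).$$

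Apply (13) with $G=\overline\Omega$, $\tilde\alpha=\alpha$, $\tilde\beta=\beta$ and $\delta=\sqrt\tau$. By (17),

$$\alpha'(G)=\alpha(R)+o_P(1),\qquad[\alpha'-\beta']\le[1_R(\alpha-\beta)]+o_P(\ell).$$

Using (11) and (12), we find

$$T_n/\varepsilon_n\le(1+C\tau)L(H)+\Xi_n+o_P(1),\qquad\Xi_n\ge0,\quad E\,\Xi_n\le C\sqrt\tau.$$

Here $C$ does not depend on $\tau$. Markov's inequality and $\tau\to0$ give $T_n/\varepsilon_n\le L(H)+o_P(1)$.

By (14), (15) and the continuity of $H$, we also have $S_n(H)=T_n/\varepsilon_n+o_P(1)$. Thus

$$S_n(H)\le L(H)+o_P(1).\tag{20}$$

*Step 6. The lower bound.* We show that, for every continuous symmetric positive definite $M$,

$$S_n(M)\ge L(M)-o_P(1).\tag{21}$$

Fix a cell $D$ with matrix $A$, and use the seminorm with $G=D$. Given $\vartheta\in(0,1)$, choose $\chi\in C_c^\infty(\operatorname{int}D)$ with $0\le\chi\le1$ and $\int_D(1-\chi)\,d\mu\le\vartheta$. We work on the event

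$$r_n<\operatorname{dist}(\operatorname{supp}\chi,\partial D),\qquad N^+\ge n\mu(D)/2,$$

whose probability tends to one. On this event, $\gamma=\chi(u)\pi$ is supported in $D\times D$. Its marginals are

$$\gamma_1=\chi\alpha\le\alpha^+,\qquad\gamma_2=\chi\beta+\ell h\beta\le\beta^+,$$

where $h(v)$ is the conditional mean of $(\chi(u)-\chi(v))/\ell$ given $v$ under $\pi$. The measure $h\beta$ is supported in $D$, and $\int h^2d\beta\le CT_n/\varepsilon_n=O_P(1)$. We claim that

$$[h\beta]=o_P(1).\tag{22}$$

At a point $x$, the density $K(\beta|_D)$ is at most $C(n\ell^d)^{-1}\#\{i:|V_i-x|\le C\ell\}$. The count is binomial with mean at most $Cn\ell^d$, and $n\ell^d\ge1$. Hence $E\|K(\beta|_D)\|_d^d\le C$. Moreover, $|K(h\beta)|^2\le K(h^2\beta)\,K(\beta|_D)$ pointwise. Hölder's inequality gives

$$\|K(h\beta)\|_{2d/(d+1)}^2\le\|K(\beta|_D)\|_d\int h^2\,d\beta=O_P(1).\tag{23}$$

For a fixed polynomial $\zeta$, Taylor's formula and (16) give

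$$\int\zeta\,K(h\beta)=\int\zeta h\,d\beta+o_P(1)=-J_n(\zeta\nabla\chi)+O(T_n/\ell)+o_P(1)=o_P(1).\tag{24}$$

By the Rellich theorem, the test functions in the definition of $\|\cdot\|_{-1}$ form a precompact subset of $L^{2d/(d-1)}(D)$. For any $s>0$, this set has a finite $s$-net consisting of polynomials. By (24),

$$[h\beta]\le s\,\|K(h\beta)\|_{2d/(d+1)}+o_P(1).$$

In view of (23), this proves (22).

Now apply (13) to $\alpha^+,\beta^+$ and $\gamma$, with the cost given by $A$ and with $\delta=\sqrt\vartheta$. Here

$$\alpha'-\beta'=(1_D-\chi)(\alpha-\beta)+\ell h\beta+(\alpha^+-\alpha|_D)-(\beta^+-\beta|_D).$$

The last three terms have seminorm $o_P(\ell)$, by (22) and (17). The first is controlled by (11). Also $\alpha'(D)=\int_D(1-\chi)\,d\alpha+o_P(1)$. Using (12), we obtain

$$T_D^+/\varepsilon_n\le\varepsilon_n^{-1}\int_{\{u\in D\}}\langle A(v-u),v-u\rangle\,d\pi+\Xi_n+o_P(1),$$

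where $\Xi_n\ge0$ and $E\,\Xi_n\le C_D\sqrt\vartheta$. The constant $C_D$ does not depend on $\chi$. Since $D$ is fixed and $\vartheta$ is arbitrary, Markov's inequality allows us to drop $\Xi_n$.

Sum over the cells (19) and use (18). This gives $S_n(M)\ge L(M)-C\tau-o_P(1)$ for every small $\tau$, and (21) follows.

*Step 7. Conclusion.* By (20) and (21), both $S_n(H)$ and $T_n/\varepsilon_n$ tend to $L(H)$ in probability. By (14), the latter converges in $L^2$. Taking expectations in (8) gives (5).

Both sides of (9) depend only on the symmetric part of $M$, so let $M$ be symmetric. For small $s$ of either sign, $H+sM$ is positive definite. By (20) and (21),

$$sS_n(M)=S_n(H+sM)-S_n(H)\ge L(H+sM)-L(H)-o_P(1).$$

Divide by $s$ and let $s\to0$ from each side. Then $S_n(M)$ tends in probability to the derivative of $L(H+sM)$ at $s=0$, which is the right side of (9). Since $|S_n(M)|\le CT_n/\varepsilon_n$ is bounded in $L^2$, the convergence holds in $L^1$. ∎

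**Example 1.** For two independent samples from one density $f$ satisfying (A), we have $H=I$, and

$$\varepsilon_n^{-1}EW_2^2(\mu_n,\nu_n)\to\kappa_d\int_\Omega f^{1-2/d}\,du.$$

For general $\mu,\nu$ satisfying (A), put $s^2=\operatorname{Var}_\mu a_1+\operatorname{Var}_\mu a_2$. In dimension four, $\varepsilon_n=n^{-1/2}$. Then (8) and the central limit theorem give

$$\sqrt n\,\{W_2^2(\mu_n,\nu_n)-W_2^2(\mu,\nu)\}\ \Rightarrow\ N\Bigl(\kappa_4\int\rho\,d\mu,\ s^2\Bigr).$$

For $d\ge5$, the same difference multiplied by $n^{2/d}$ tends to $\kappa_d\int\rho\,d\mu$ in $L^2$. This complements the central limit theorems centered at the expectation [20] and, for $d\le3$, at the true value [21].

## 3. The expectation of the multivariate estimators

Assume (A$_\infty$). For a smooth vector field $F$ on $\overline\Omega$, there is a function $q_F\in C^\infty(\overline\Omega)$ such that $F^\perp=H^{-1}(F-\nabla q_F)$ satisfies

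$$\int F^\perp\cdot\nabla w\,d\mu=0\qquad\text{for all }w\in W^{1,2}(\Omega).\tag{25}$$

Indeed, (25) is a uniformly elliptic Neumann problem for $q_F$ with smooth data. It implies that $\operatorname{div}(fF^\perp)=0$ and that

$$\int F_1\cdot F_2^\perp\,d\mu=\int\langle HF_1^\perp,F_2^\perp\rangle\,d\mu=\int F_1^\perp\cdot F_2\,d\mu.\tag{26}$$

Put $b=(\rho\nabla\log f)^\perp$. This field vanishes if $f$ is constant, if $g$ is constant on its support, or if $\mu=\nu$. In each of these cases $\rho\nabla\log f$ is a gradient.

**Theorem 2.** *Let $d\ge2$ and let* (A$_\infty$) *hold. If $\Psi=\Phi\circ Q$ and $\chi$ belong to $C^\infty(\overline\Omega)$, then*

$$\int\chi\,\{E\,\mathcal B_n(\Phi,\cdot)-\Psi\}\,d\mu=-\frac{\kappa_d\,\varepsilon_n}{2d}\int\bigl\{\rho\,\langle H^{-1}\nabla\Psi,\nabla\chi\rangle+\chi\,b\cdot\nabla\Psi\bigr\}\,d\mu+o(\varepsilon_n).\tag{27}$$

*In particular, if $f\equiv1$, then* (6) *holds in the sense of distributions on $\Omega$.*

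*Proof.* By exchangeability, the left side of (27) equals

$$I_n(\chi,\Psi)=E\int\chi(u)\{\Psi(v)-\Psi(u)\}\,d\pi.$$

Write $e_n=\kappa_d\varepsilon_n/(2d)$, $\Delta_n=E\,\mathcal B_n(\mathrm{id},\cdot)-Q$ and $\xi=H^{-1}\nabla\Psi$. The function

$$R(u,v)=\Psi(v)-\Psi(u)-\xi(u)\cdot(Q(v)-Q(u))$$

vanishes on the diagonal, and $\nabla_vR=H(v)(\xi(v)-\xi(u))$. Hence, with $D\xi$ the Jacobian matrix of $\xi$,

$$R(u,v)=\tfrac12\langle H(u)D\xi(u)(v-u),v-u\rangle+O(|u-v|^3).$$

By (14), (15) and the boundedness of $r_n$,

$$E\int|u-v|^3d\pi\le C(Er_n^2)^{1/2}(ET_n^2)^{1/2}=o(\varepsilon_n).$$

Apply (9) with $M=\frac12\chi HD\xi$. Since $\operatorname{tr}(HD\xi\,H^{-1})=\operatorname{div}\xi$, we get

$$I_n(\chi,\Psi)=\int\chi\,\xi\cdot\Delta_n\,d\mu+e_n\int\chi\rho\operatorname{div}\xi\,d\mu+o(\varepsilon_n).\tag{28}$$

It remains to find the term containing $\Delta_n$. Both marginals of $E\pi$ equal $\mu$, so $I_n(1,q)=0$ for every smooth $q$. (The exact marginal constraint is also used to control bias in [7].) Formula (28), applied to the pair $(1,q)$, gives

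$$\int H^{-1}\nabla q\cdot\Delta_n\,d\mu=-e_n\int\rho\operatorname{div}(H^{-1}\nabla q)\,d\mu+o(\varepsilon_n).\tag{29}$$

Take $F=\chi\nabla\Psi$, $q=q_F$ and $z=F^\perp$, so that $\chi\xi=H^{-1}\nabla q+z$. By (B3), $\Delta_n$ is the gradient of a Lipschitz function. Thus $\int z\cdot\Delta_n\,d\mu=0$ by (25), and the first integral in (28) equals the left side of (29).

Since $\operatorname{div}z=-z\cdot\nabla\log f$, we have

$$\operatorname{div}(H^{-1}\nabla q)=\chi\operatorname{div}\xi+\xi\cdot\nabla\chi+z\cdot\nabla\log f.$$

Substituting this into (29) and then into (28), we find

$$I_n(\chi,\Psi)=-e_n\int\{\rho\,\xi\cdot\nabla\chi+\rho\nabla\log f\cdot z\}\,d\mu+o(\varepsilon_n).$$

By (26), $\int\rho\nabla\log f\cdot z\,d\mu=\int\chi\,b\cdot\nabla\Psi\,d\mu$. This proves (27). ∎

**Example 2.** Let (A$_\infty$) hold with $f\equiv1$, and take $\Phi(x)=x$. Then $\rho=(\det\nabla Q)^{1/d}$. Applying (27) to each coordinate and integrating by parts, we obtain

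$$\int_\Omega\chi\,\{E\,\mathcal B_n(\mathrm{id},t)-Q(t)\}\,dt=\frac{\kappa_d\,\varepsilon_n}{2d}\Bigl\{\int_\Omega\chi\nabla\rho\,dt-\int_{\partial\Omega}\chi\rho\,\mathbf n\,dS\Bigr\}+o(\varepsilon_n),\tag{30}$$

where $\mathbf n$ is the outer normal. In the plane the interior term is

$$\frac{\log n}{8\pi n}\,\nabla\sqrt{\det\nabla Q}.$$

If $Q$ is affine, the interior term vanishes. The whole leading bias then lies on the boundary and points inward. On the line, by (2), the bias for an affine $Q$ is spread over the entire interval.

The sample quantile function obeys the same formulas with the other constant from (4).

**Theorem 3.** *Let $d\ge2$ and let* (A) *hold. Then*

$$EW_2^2(\mu,\nu_n)=W_2^2(\mu,\nu)+\kappa_d^\circ\,\varepsilon_n\int\rho\,d\mu+o(\varepsilon_n),$$

$$E\int|\widehat Q_n-Q|^2\,d\mu=\frac{\kappa_d^\circ\,\varepsilon_n}{d}\int\rho\,\operatorname{tr}H\,d\mu+o(\varepsilon_n).\tag{31}$$

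*Under the assumptions of Theorem 2, formula* (27) *holds with $\Phi\circ\widehat Q_n$ in place of $\mathcal B_n(\Phi,\cdot)$ and $\kappa_d^\circ$ in place of $\kappa_d$.*

*Proof.* Put $\alpha=\mu$, and let $\pi$ be the image of $\mu$ under $u\mapsto(u,Q^{-1}(\widehat Q_n(u)))$. This is an optimal coupling of $\alpha$ and $\beta$ for the cost $c$, and its support has the monotonicity used in Step 2. The proof of Theorem 1 needs changes in two places.

In Step 2, $T_n$ is now the minimum of $\sum_i\int c(u,V_i)\,d\lambda_i(u)$ over all decompositions $\mu=\sum\lambda_i$ into measures of mass $1/n$. It is a Lipschitz function of the $V_i$. At a point of differentiability, its gradient in $V_i$ is $\int\nabla_vc(u,V_i)\,d\lambda_i(u)$ for a minimizing decomposition. By the Cauchy–Schwarz inequality, the squared gradient is again at most $CT_n/n$. So (14) holds.

In Step 4, take

$$N^-=\min\{\lfloor n\mu(D)\rfloor,\,n\beta(D)\},\qquad N^+=\max\{\lceil n\mu(D)\rceil,\,n\beta(D)\}.$$

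Form $\beta^\pm$ with $N^\pm$ points as before, and put $\alpha^\pm=(N^\pm/n)\mu_D$. Then $\alpha^-\le\mu|_D\le\alpha^+$. The differences are $O_P(n^{-1/2})$ multiples of $\mu_D$, so (17) holds. Formula (18) holds with $\kappa_d^\circ$, by the second limit in (4).

The other steps are unchanged. They give the expansion of the cost, and (9) with $\kappa_d^\circ$. Since

$$|Q(v)-Q(u)|^2=\langle H(u)^2(v-u),v-u\rangle+o(|u-v|^2)$$

uniformly, (31) follows from (9) with $M=H^2$, together with (14) and (15).

Finally, both marginals of $E\pi$ are still $\mu$. The map $\widehat Q_n$ is the gradient of a convex function with Lipschitz constant at most $\max|Q|$. So $E\widehat Q_n-Q$ is the gradient of a Lipschitz function, and the proof of Theorem 2 applies. ∎

## 4. Final remarks

The leading bias can be removed without knowing the densities or the constants (4). Let $\widehat\theta_n$ be $W_2^2(\mu_n,\nu_n)$ under the assumptions of Theorem 1, or $\int\chi\,\mathcal B_n(\Phi,\cdot)\,d\mu$ under those of Theorem 2. Since $\varepsilon_{2n}/\varepsilon_n\to2^{-2/d}$, the estimator

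$$\frac{2^{2/d}\,\widehat\theta_{2n}-\widehat\theta_n}{2^{2/d}-1}$$

has bias $o(\varepsilon_n)$.

The proof also shows why the line is exceptional. There the matching distance is of order $n^{-1/2}$, the same as the fluctuation of the mass of a fixed interval. The net flow in Step 3 does not vanish, and the coefficient $t(1-t)$ in (2) reflects the whole interval. For $d\ge2$, the second-order coefficient $\rho H^{-1}$ depends only on the values of $f$ and $\nabla Q$ at the point.

Formula (27) is a weak expansion. Because of the boundary term in (30), it cannot in general be strengthened to convergence in $L^1(\mu)$. We have not proved a pointwise expansion at interior points or a rate for the remainders. Distributions with unbounded support are not covered.
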